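# On-line learning by dilution: a sharp threshold for the number of examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ fixed weights can learn from a teacher by removing some of them. In batch mode, of the order of $N$ examples suffice. We determine the best performance of on-line dilution, where each example is seen once and the pattern of removed couplings is the only memory. With $\exp(\beta\sqrt{N\ln N})$ examples, no rule beats random guessing if $\beta\le1/\sqrt2$. For larger $\beta$ the optimal overlap with the teacher is $\sqrt{1-1/(2\beta^2)}$ times the batch optimum. An explicit rule that removes one coupling at a time attains this value.

## 1. Introduction

A network can be trained by deleting connections, without changing any strength. López and Kinzel [1] showed this for the perceptron, and the idea has returned in the study of strong lottery tickets [2,3]. The algorithm of [1] accumulates a Hebb sum at every synapse and removes couplings only at the end. With $\alpha N$ examples and $\alpha\to\infty$ it reaches the best generalization that dilution permits. These sums form a second, hidden set of adjustable weights. The paper therefore closes with a question: can a rule that removes single couplings on-line do comparably well, even for a teacher that the student cannot represent?

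The closest earlier work is that of Kinzel and Urbanczik [4]. They argued that, for typical inputs, a student with binary weights cannot improve its expected overlap in one on-line step. This does not exclude rules that wait for rare inputs, or that use their weights as a notebook and improve only later. Lower bounds on memory size, such as [5,6], do not settle the question either. With $O(N)$ rewritable bits one can estimate the teacher's components one after another from polynomially many examples. The scarce resource in dilution is the number of changes of state, which has been studied for other streaming problems [7].

Our lower bound follows Barnes, Han and Özgür [8] in summing Fisher information along a record of messages. Their bounds charge every example and assume a regular score. Here almost all examples are skipped for free, and the teacher is discontinuous. This allows a new effect: the information in a removal grows with what the student already knows.

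In this paper we answer the question of [1] by finding the optimal on-line learning curve. On-line dilution can approach the batch optimum, but it needs $\exp\sqrt{(1/2+o(1))N\ln N}$ examples before it learns anything.

Section 2 defines the model and states the results. Section 3 bounds the growth of information for a slightly noisy teacher, and section 4 removes the noise. Section 5 gives the optimal algorithm, and section 6 concludes.

## 2. The model for on-line dilution

The student has weights $c_iJ_i$, with fixed $J_i=\pm1$ and a mask $c_i\in\{0,1\}$. The teacher $B$ and the inputs $\xi^1,\dots,\xi^T$ are independent, each with the standard Gaussian law $\gamma$ on $\mathbb R^N$. The outputs are $s^t=\operatorname{sgn}(B\cdot\xi^t)$. By symmetry we take $J_i=1$. The concentration and the overlap are
$$c=\frac1N\sum_ic_i,\qquad R=\frac{\sum_ic_iB_i}{\sqrt{cN}\,|B|},$$
with $R=0$ for the empty mask. The generalization error is $\pi^{-1}\arccos R$.

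Let $g$ be the standard normal density and $H(x)=\int_x^\infty g$. The batch optimum found in [1] is
$$\rho(c)=g(H^{-1}(c))/\sqrt c .$$
It vanishes at $c=0$ and $c=1$, and its maximum is $\rho_*\approx0.636$.

An *on-line rule* starts with all couplings present. At step $t$ it may permanently remove up to $\sqrt N/\ln N$ of them. Its decision may depend on $t$, on all earlier masks, on the current example and on independent random numbers. Fix $\beta>0$ and put
$$\ell=\beta\sqrt{N\ln N},\qquad T=\lfloor e^\ell\rfloor,\qquad \theta=\frac1{2\beta^2}.$$
Define $\rho_\theta(c)=\sqrt{1-\theta}\,\rho\big(c/(1-\theta)\big)$ for $0<c<1-\theta$, and $\rho_\theta(c)=0$ otherwise.

**Theorem 1.** *Let $\varepsilon>0$ and $N\to\infty$.*

*(a) Uniformly over on-line rules, the final mask satisfies $R\le\rho_\theta(c)+\varepsilon$ with probability tending to one.*

*(b) For each $c\in(0,1-\theta)$ there is a rule that ends with $\lceil cN\rceil$ couplings and has $R\ge\rho_\theta(c)-\varepsilon$ with probability tending to one. It is deterministic, removes at most one coupling per step, and uses only the current mask and the current example.*

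Optimizing over $c$, the best on-line overlap is
$$R_{\rm opt}=\rho_*\sqrt{\Big(1-\frac{N\ln N}{2\ln^2T}\Big)_+}\,. \tag{1}$$

The following heuristic explains (1). Suppose that the student knows a direction $u$ with overlap $R$. It waits for an example on which $u$ is wrong by $\sqrt\ell$ standard deviations, and whose $i$th component is equally large. That confident mistakes are the most informative examples is known from [9]. The wait costs about $e^\ell$ steps, and the example gives a signal $R\ell/\sqrt N$ about $B_i$. Recording it multiplies $R^2$ by $1+\ell^2/N^2$. To raise $R^2$ from $N^{-1/2}$ to order one therefore takes $\theta N$ removals. These couplings are spent as memory, and only the others can be chosen well.

The lower bound holds for a wider class. A *learner with $n$ updates* writes at each step a symbol $a_t\in\{0\}\cup\mathcal A$, where $|\mathcal A|\le e^{\sqrt N}$. The symbol depends on $t$, the earlier symbols, the current example and independent random numbers. At most $n$ symbols are nonzero.

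**Theorem 2.** *Let $\theta'<\theta$, $\varepsilon>0$ and $n\le\theta'N$. Attach to each record $(a_1,\dots,a_T)$ a cone $E\subset\mathbb R^N$ with $\gamma(E)\le e^{-\varepsilon N}$. Then $\mathbb P(B\in E)\to0$, uniformly over learners and cones.*

In particular, every vector computed from the record has vanishing overlap with $B$. For $\beta<1/\sqrt2$, on-line dilution thus fails for any choice of the strengths $J_i$.

We use three standard inequalities [10]:

- A 1-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ under $\gamma$.
- On the unit sphere the corresponding bound is $e^{-(N-2)s^2/2}$.
- A probability density $L$ with respect to $\gamma$ satisfies $\int L\ln L\,d\gamma\le\frac12\int|\nabla L|^2/L\,d\gamma$.

*Proof of Theorem 1(a) from Theorem 2.* Take $\theta'<\min(\theta,1)$. Stop the rule after exactly $n=\lfloor\theta'N\rfloor$ removals, executing its last step only in part if necessary. This is a learner with $n$ updates. Let $D$ be its set of surviving couplings. Either $D$ is the final mask of the original rule, or $|D|=N-n$ and $D$ contains the final mask.

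For fixed $D$ and $k$, the maximum of $k^{-1/2}\sum_{i\in I}B_i$ over $k$-subsets $I\subset D$ is 1-Lipschitz. Its mean is at most $\sqrt{|D|}\,\rho(k/|D|)$, as one sees from
$$\sum_{i\in I}B_i\le k\tau+\sum_{i\in D}(B_i-\tau)_+,\qquad \tau=H^{-1}(k/|D|).$$
Hence, outside a cone of exponentially small measure, every $I\subset D$ has overlap at most $\sqrt{|D|/N}\,\rho(|I|/|D|)+\varepsilon/3$. Theorem 2 gives $R\le\rho_{\theta'}(c)+\varepsilon/2$ with high probability. Finally let $\theta'$ approach $\min(\theta,1)$, using the uniform continuity of $\rho_\theta(c)$. ∎

## 3. Learning with a limited number of updates

Choose $\delta>0$ with $\theta'\beta^2<\frac12-4\delta$, and then a small $\eta>0$. Put
$$\kappa^2=\ell/N,\qquad\sigma=N^{-1/2},\qquad b=\ell N^{-\delta/2},\qquad\zeta=e^{-b}.$$
Constants $C$ do not depend on $N$, $\eta$ or the learner. All estimates are for large $N$.

Let $\mu$ be the uniform measure on the unit sphere. Given $B$, the vector $z=s\xi/|\xi|$ has density $2\cdot\mathbf 1(B\cdot z>0)$ with respect to $\mu$. The variables $s$ and $|\xi|$ are independent of $(B,z)$. We condition on them at all steps, and on the learner's random numbers. Each step of the learner is then a partition of the sphere, determined by the past record.

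**Lemma 1.** *Let $\nu,\nu'$ be probability measures on the sphere.*

*(a) If $d\nu/d\mu\le e^\Lambda$ with $\Lambda\to\infty$, and $\Pi$ is an orthogonal projection of rank at most two, then $\int|\Pi z|^2d\nu\le(2+o(1))\Lambda/N$.*

*(b) If both densities are at most $e^{3\ell}$, and $P$ is any orthogonal projection, then $\iint e^{|z\cdot Pz'|/\kappa^2}d\nu\,d\nu'\le C$.*

*Proof.* Write a Gaussian vector as its length times $z$ and apply Jensen's inequality to the squared length. For a projection of rank $j$ this gives
$$\int e^{tN|\Pi z|^2/2}d\mu\le(1-t)^{-j/2}\qquad(0<t<1). \tag{2}$$
Part (a) follows from Jensen's inequality under $\nu$, with $t=1-1/\Lambda$.

For (b), let $\psi(v)=\ln\int e^{\pm v\cdot Pz/\kappa^2}d\nu(z)$ for $|v|\le1$. The tilted measure has density at most $e^{5\ell}$, so (a) gives $|\nabla\psi|\le C/\kappa$. Also $\int e^\psi d\mu\le e^{1/(2N\kappa^4)}\le e$, so the mean of $\psi$ is at most 1. By concentration, $\nu'(\psi>1+s)\le e^{3\ell-\ell s^2/C}$. Hence $\int e^\psi d\nu'\le C$. ∎

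**A noisy teacher.** In this section the examples have density $2w(x)$, where
$$x=B\cdot z,\qquad w(x)=\zeta+(1-2\zeta)H(-x/\sigma).$$
Note that $w(x)+w(-x)=1$. We replace the prior by $L_0\gamma$. Here $\sqrt{L_0}$ is a fixed smooth function of $|B|/\sqrt N$, up to normalization, which is constant near 1 and vanishes outside $[\frac12,2]$. Thus $\int|\nabla L_0|^2/L_0\,d\gamma=o(1)$. Every posterior has compact support, which justifies all integrations by parts below.

For a set $A$ of examples, define the following functions of $B$:
$$W=2\int_Aw\,d\mu,\qquad\langle f\rangle=\frac2W\int_Af\,d\mu,$$
$$Y=\nabla\ln W=\langle w'z\rangle,\qquad F=1+\langle w'\rangle,\qquad K=1+\langle|w''|\rangle .$$
Suppose $\mu(A)\ge e^{-2\ell}$ and $0\le k(x)\le N$. The probability measure proportional to $(k+w)\mathbf 1_A\mu$ has density at most $e^{3\ell}$. For unit vectors $e$, Lemma 1 therefore gives
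$$\langle k\,(e\cdot z)^2\rangle\le C\kappa^2(1+\langle k\rangle),\qquad|Y|\le C\kappa F,\qquad|\nabla F|\le C\kappa(K+F^2). \tag{3}$$

We also need a bound for arbitrary $A$. We have $w'^2/w\le C\sigma^{-2}e^{-x^2/4\sigma^2}$. Since $|B|\ge\sqrt N/2$, the density of $x$ under $\mu$ is at most 1. Also, for a unit vector $e\perp B$, the conditional mean of $(e\cdot z)^2$ given $x$ is at most $1/(N-1)$. The Cauchy–Schwarz inequality now yields
$$|\nabla W|^2\le CN^{-1/2}W,\qquad WF^2\le C\sqrt N . \tag{4}$$

**The potential.** Let $\pi=L\gamma$ be a posterior, with score $S=\nabla\ln L$. For a subspace $V$, let $P$ be the projection onto $V^\perp$, and define
$$\Phi_V(\pi)=N^{1/2+\delta}+\dim V+\int\Big(|B-PB|^2+(1+\eta)|PS|^2\Big)d\pi,\qquad\Phi(\pi)=\min_V\Phi_V(\pi).$$
The components in $V$ are counted as fully known, so measuring them again gains nothing. This is needed for the exact constant. The potential is related to dimensional forms of the logarithmic Sobolev inequality; see [11].

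For a unit vector $e$, integration by parts gives $\int B_eS_e\,d\pi=\int B_e^2\,d\pi-1$. Hence $\int B_e^2\,d\pi\le\int S_e^2\,d\pi+2$. If $S'$ is the projection of $S$ onto a subspace $U'\perp V$, comparison with $V\oplus U'$ shows that
$$\eta\int|S'|^2d\pi\le\Phi_V(\pi)-\Phi(\pi)+3\dim U'. \tag{5}$$

**Regular updates.** Put $d_0=\lceil10/\eta^2\rceil$ and $m_0=e^{-\ell-2\sqrt N}$. Call $A$ *regular* if $\mu(A)\ge m_0$ and there is a subspace $U$ of dimension at most $d_0$ such that
$$\mu\{z\in A:|e\cdot z|>\eta\kappa\}\le\zeta^2\mu(A)\quad\text{for all unit }e\perp U. \tag{6}$$

**Lemma 2.** *Every measurable subset of the sphere can be partitioned into $e^{o(\sqrt N)}$ sets, each of which is regular or has measure below $m_0$.*

*Proof.* We build a tree, in the manner of an energy increment argument. A node at depth $j$ is a set together with orthonormal vectors $e_1,\dots,e_j$, such that $|e_i\cdot z|>\eta\kappa$ on the set. Let $U$ be their span. As long as the set has measure at least $m_0$ and (6) fails for some $e$, cut off the offending subset. Make it a child with $e_{j+1}=e$. What remains at the node is regular or small.

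Each cut multiplies the measure by at most $1-\zeta^2$, so a node has at most $\zeta^{-3}$ children. By (2), a node at depth $j$ has measure at most $2^{j/2}e^{-j\eta^2\ell/4}$. This is below $m_0$ for $j=d_0$. There are therefore at most $2\zeta^{-3d_0}=e^{o(\sqrt N)}$ nodes. ∎

We modify the learner inductively. Let $\pi$ be the current posterior in the noisy model, and let $V$ minimize $\Phi_V(\pi)$.

1. If $\Phi(\pi)>N^{1-\delta}$, the learner halts and writes only zeros.
2. Otherwise it ignores examples with $|Pz|^2<1-\eta$.
3. It splits the set belonging to each nonzero symbol according to Lemma 2. It ignores the small pieces, and writes down which regular piece contains $z$.

Since $\dim V\le N^{1-\delta}$, (2) bounds the measure ignored in step 2 by $e^{-\eta N/5}$. The measure ignored in step 3 is at most $e^{-\ell-\sqrt N/2}$. For any teacher the examples have density at most 2. So, with probability $1-o(1)$, the modified record determines the original one unless the learner halts.

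Index the regular pieces by $a\ne0$, and let $a=0$ denote all remaining examples. Write $p_a=\int W_a\,d\pi$ and $\pi_a=W_a\pi/p_a$. The score of $\pi_a$ is $S+Y_a$. The next lemma is the main estimate.

**Lemma 3.** *Let $a\neq0$ and $X=\Phi_V(\pi_a)$, and let $\|\cdot\|$ be the norm of $L^2(\pi_a)$. Then*
$$\|F_a\|\le C\kappa\sqrt X,\qquad\|PY_a\|^2\le(1+C\eta)\kappa^4X+C\eta^{-2}\kappa^4\big(X-\Phi(\pi_a)\big).$$

*Proof.* Drop the index $a$ from $A,W,Y,F,K$. Put
$$y=PY,\qquad M=B-PB+PS,\qquad m=1+\kappa\|M\|,$$
and let $\mathcal E[f]=\int\langle f\rangle\,d\pi_a=\frac2{p_a}\int_A\int f\,d\pi\,d\mu$. Integrate by parts in $B$ along $Pz$, and use $PB\cdot z-PS\cdot z=x-M\cdot z$. For continuously differentiable $f(B,z)$ and $\omega(x)$ this gives
$$\mathcal E[f\omega']=\mathcal E\Big[\frac{\omega}{|Pz|^2}\Big(f\,(x-M\cdot z)-Pz\cdot\nabla f\Big)\Big]. \tag{7}$$
Recall that $|Pz|^2\ge1-\eta$ on $A$. Let $0\le\chi(x)\le1$ be a smooth cutoff, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. We apply (7) three times.

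*First*, take $f=1$ and $\omega=\chi(x)\,\sigma\int_{-\infty}^x|w''|$. Then $\omega'=\sigma|w''|+O(w)$ and $0\le\omega\le\sigma w'+2w$. By (3),
$$\int K\,d\pi_a\le C(\sigma^{-1}+\|F\|)\,m. \tag{8}$$

*Second*, take $f=F$ and $\omega=\chi w$, so that $\omega'=w'+O(w)$. By (3),
$$\|F\|^2\le Cm\|F\|+C\kappa^2\Big(\int K\,d\pi_a+\|F\|^2\Big).$$
With (8) and $\kappa\to0$, we obtain $\|F\|\le C(m+\kappa^2/\sigma)$. Now $\|M+y\|\le\sqrt X$ and $\|y\|\le C\kappa\|F\|$. Moreover $\kappa\sqrt X\ge N^{\delta/2}$, while $\kappa^2/\sigma=O(\sqrt{\ln N})$. Consequently
$$m+\|F\|\le C\kappa\sqrt X,\qquad\|y\|\le C\kappa^2\sqrt X,\qquad\int K\,d\pi_a=o(X). \tag{9}$$
The last bound uses (8) and $\kappa/\sigma=\sqrt\ell=o(\sqrt X)$.

*Third*, take $f=y\cdot z$ and $\omega=\chi w$. We have $\|y\|^2=\mathcal E[fw']$. With $z'$ as the variable of the inner average,
$$Pz\cdot\nabla f=\big\langle w''(B\cdot z')\,(z'\cdot Pz)^2\big\rangle-(y\cdot z)^2 .$$
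By Lemma 1(b) and (3), $\langle w\,|Pz\cdot\nabla f|\rangle\le C\kappa^4K+C\kappa^2|y|^2$. The terms that come from $x\omega$ and from $\omega'-w'$ contribute at most $C\kappa\|y\|$. By (9), all these errors are $o(\kappa^4X)$. Therefore
$$\|y\|^2\le(1-\eta)^{-1}\,\mathcal E\big[w\,|y\cdot z|\,|M\cdot z|\big]+o(\kappa^4X). \tag{10}$$

Let $U$ be as in (6). Decompose $P(S+Y)=S'+S''$, where $S'$ is its projection onto $PU$. Then $S''\perp U$, and
$$M=(B-PB)+S'+S''-y.$$
We bound the contribution of each term to $\langle w|y\cdot z||M\cdot z|\rangle$.

- The vectors $y$ and $B-PB$ are orthogonal. If $\Pi$ projects onto their span, the product of their absolute inner products with $z$ is at most $\frac12|y||B-PB||\Pi z|^2$. The density $2w\mathbf 1_A/W$ is at most $1/(\zeta m_0)=e^{(1+o(1))\ell}$. By Lemma 1(a), the contribution is at most $(1+o(1))\kappa^2|y||B-PB|$.
- By (6), $\langle w(S''\cdot z)^2\rangle\le(\eta^2\kappa^2+\zeta)|S''|^2$. The contribution of $S''$ is thus at most $C\eta\kappa^2|y||S''|$.
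- By (3), the other two terms contribute at most $C\kappa^2|y|(|S'|+|y|)$.

Both $\|B-PB\|$ and $\|S''\|$ are at most $\sqrt X$. Inserting these bounds in (10) gives
$$\|y\|\le\kappa^2\big((1+C\eta)\sqrt X+C\|S'\|\big).$$
Square this, and apply (5) to $\pi_a$ with $U'=PU$. The term $3d_0$ is $o(X)$. ∎

Let $\pi_t=L_t\gamma$ be the posterior after $t$ steps, and let $S_t$ be its score. For step $t$ put
$$\Delta_t=\kappa^2\sum_{a\ne0}p_a\int F_a^2\,d\pi_a .$$

**Proposition 4.** *In the noisy model, $\mathbb E\sum_t\Delta_t\le N^{1-2\delta}/\eta$. With probability $1-o(1)$ the learner does not halt, and $\max_t\ln L_t(B)\le N^{1-\delta}$.*

*Proof.* Consider one step. Since $\sum_a\nabla W_a=0$,
$$\sum_ap_a\Phi_V(\pi_a)=\Phi(\pi)+(1+\eta)\sum_ap_a\int|PY_a|^2d\pi_a . \tag{11}$$
The outcome $a=0$ contributes little. Apply (4) to its set where $W_0<\frac12$, and to the complementary set where $W_0\ge\frac12$. In both cases
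$$|\nabla W_0|^2/W_0\le CN^{-1/2}(1-W_0). \tag{12}$$
After integration this is at most $CN^{-1/2}\sum_{a\ne0}p_a$, and $N^{-1/2}=o(\kappa^4N^{1/2+\delta})$.

Put $X_a=\Phi_V(\pi_a)$ and $\lambda=(1+C\eta)\kappa^4$, with $C$ large enough. By Lemma 3 and (12), the last term of (11) plus $\eta\Delta_t$ is at most
$$\sum_{a\ne0}p_a\big[\lambda\Phi(\pi_a)+X_a-\Phi(\pi_a)\big].$$
Writing $\pi^0$ for the posterior after the outcome 0, we conclude that
$$p_0\Phi(\pi^0)+(1-\lambda)\sum_{a\ne0}p_a\Phi(\pi_a)+\eta\Delta_t\le\Phi(\pi).$$
Let $n_t\le n$ count the updates up to time $t$. The last inequality says that
$$(1-\lambda)^{n_t}\Phi(\pi_t)+\eta\sum_{s\le t}(1-\lambda)^{n_{s-1}}\Delta_s$$
is a supermartingale. It starts below $2N^{1/2+\delta}$, and $\lambda n\le(1+C\eta)\theta'\beta^2\ln N$. For small $\eta$ we get
$$\mathbb E\,\Phi(\pi_T)+\eta\,\mathbb E\sum_t\Delta_t\le N^{1-2\delta}.$$
Halting therefore has probability at most $N^{-\delta}$.

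The analogue of (11) for $\int|S|^2d\pi$, together with (3) and (12), gives
$$\mathbb E\int|S_T|^2d\pi_T\le o(1)+C\,\mathbb E\sum_t\Delta_t .$$
By the logarithmic Sobolev inequality, $\mathbb E(\ln L_T(B))_+=O(N^{1-2\delta})$. The process $\ln L_t(B)$ is a submartingale, because its conditional increment $\sum_aW_a\ln(W_a/p_a)$ is nonnegative. Doob's inequality finishes the proof. ∎

## 4. From the noisy to the deterministic teacher

Let $G\sim\gamma$ be independent of $B$. We run the modified learner in two models.

- Under $\mathbb P$ the examples come from the noisy teacher $B$, and $G$ plays no role.
- Under $\mathbb P'$ they come from the deterministic teacher $B+\sigma G$.

The direction of $B+\sigma G$ is uniform, so $\mathbb P'$ is the model of Theorem 2. We shall show that the two laws of $(B,G,\text{record})$ are close in total variation. The reason is that the fixed perturbation $\sigma G$ acts like fresh noise on each example.

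We first show that the floor $\zeta$ rarely matters. Estimates of this kind for two large sets on the sphere appear in [12].

**Lemma 5.** *If $\mu(A)\ge e^{-2\ell}$, then*
$$\gamma\{B:|B|\le2\sqrt N,\ W(B)\le N\zeta\mu(A)\}\le\exp(-N^{1-\delta/2}/C).$$

*Proof.* Let $\nu$ be uniform on $A$. Let $f(B)$ be the largest average of $B\cdot z$ over a subset of $\nu$-measure $\sqrt\zeta$. By Lemma 1(a), $f$ is $C\kappa$-Lipschitz. On the set in question $\nu(B\cdot z>0)\le N\zeta$, so $f\le2N^{3/2}\sqrt\zeta\le1$.

On the other hand, the $\gamma$-mean of $\nu(B\cdot z>\sqrt b/2)$ is $H(\sqrt b/2)\ge2\sqrt\zeta$. Hence $f\ge\sqrt b/2$ on a set of measure at least $\sqrt\zeta$. By Gaussian concentration, the product of the measures of these two sets is at most $e^{-b/(C\kappa^2)}$. Since $b/\kappa^2=N^{1-\delta/2}$, the claim follows. ∎

Under $\mathbb P'$ the probability of $A$ is $\varphi=2\mu\{z\in A:(B+\sigma G)\cdot z>0\}$.

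**Lemma 6.** *If $\mu(A)\ge e^{-2\ell}$, then*
$$\mathbb E_G\frac{(\varphi-W)^2}W\le C\sigma^2W\big(|Y|^2+b\kappa^4F^2\big)+C\frac{\zeta^2\mu(A)^2}W .$$

*Proof.* The bias $|\mathbb E_G\varphi-W|$ is at most $2\zeta\mu(A)$. Put $v=x/\sigma$. The part of $A$ with $v^2>8b$ contributes at most $2\zeta^2\mu(A)$ to the standard deviation of $\varphi$.

Consider two points $z,z'$ in the remaining part, and put $r=z\cdot z'$. By Plackett's identity, the indicators of $v+G\cdot z>0$ and $v'+G\cdot z'>0$ have covariance $\int_0^rg_t(v,v')\,dt$. Here $g_t$ is the standard bivariate normal density with correlation $t$. For $|t|\le\frac12$ we have $g_t(v,v')=g(v)g(v')e^{O(b|t|)}$. Thus
$$\big|\mathrm{Cov}-r\,g(v)g(v')\big|\le Cb\,r^2e^{Cb|r|}g(v)g(v').$$
For $|r|>\frac12$ this holds as well, because $g(v)g(v')\ge e^{-8b}/2\pi$.

Now integrate over $z,z'$, using $g(v)=\sigma w'/(1-2\zeta)$. The term $r\,g(v)g(v')$ gives at most $C\sigma^2|\nabla W|^2+C\zeta^2\mu(A)^2$. Since $b\kappa^2\to0$, we have $r^2e^{Cb|r|}\le C\kappa^4e^{|r|/\kappa^2}$. By Lemma 1(b), the error term gives at most $Cb\kappa^4\sigma^2W^2F^2$. ∎

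*Proof of Theorem 2.* Let $h_t=\sum_a(\sqrt{\varphi_a}-\sqrt{W_a})^2$ be the squared Hellinger distance at step $t$. We claim that $\sum_th_t\to0$ in $\mathbb P$-probability. Under $\mathbb P$, the vector $G$ is independent of $B$ and the record, so Lemma 6 applies at every step. Note also that $\mathbb E\sum_t(1-W_0)\le n$.

For $a\ne0$, bound the summand by $(\varphi_a-W_a)^2/W_a$. The first term of Lemma 6 has total expectation at most $C\sigma^2\mathbb E\sum_t\Delta_t=o(1)$.

Outside the exceptional set of Lemma 5, the second term is at most $CW_a/N^2$. Its total expectation there is $O(n/N^2)$. Inside that set it is at most $C\mu(A_a)$. Restricted to steps with $\ln L_{t-1}(B)\le N^{1-\delta}$, its total expectation is then at most
$$CT\exp\big(N^{1-\delta}-N^{1-\delta/2}/C\big)=o(1).$$
By Proposition 4, this restriction omits no step with probability $1-o(1)$.

For $a=0$ there are two cases.

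- If $W_0\ge\frac12$, the Cauchy–Schwarz inequality bounds the summand by $2\sum_{a\ne0}(\varphi_a-W_a)^2/W_a$, which has just been treated.
- If $W_0<\frac12$, Lemma 6 and (4) bound its $G$-mean by $C(N^{-3/2}+b\kappa^4N^{-1/2}+\zeta)=o(1/N)$. When $\mu(A_0)<e^{-2\ell}$, use the trivial bound $4\mu(A_0)$ instead. The expected number of steps with $W_0<\frac12$ is at most $2n$.

This proves the claim. Next we use a standard inequality for Hellinger processes [13]:
$$d_{\rm TV}(\mathbb P,\mathbb P')\le\mathbb P\Big(\sum_th_t>\epsilon\Big)+2\sqrt\epsilon\qquad(\epsilon>0).$$
To check it, let $\mathbb Q$ follow the transitions of $\mathbb P'$ while $\sum_{s\le t}h_s\le\epsilon$, and those of $\mathbb P$ afterwards. By backward induction, $\mathbb P$ and $\mathbb Q$ have Hellinger affinity at least $1-\epsilon/2$. Hence $d_{\rm TV}(\mathbb P,\mathbb Q)\le\sqrt\epsilon$. Also $d_{\rm TV}(\mathbb Q,\mathbb P')\le\mathbb Q(\sum_th_t>\epsilon)$, and the inequality follows.

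We conclude that $d_{\rm TV}(\mathbb P,\mathbb P')\to0$. Under $\mathbb P$, given the record, $(B,G)$ has density $L_T(B)$ with respect to $\gamma\otimes\gamma$. Since $E$ is a cone, Proposition 4 gives
$$\mathbb P(B+\sigma G\in E)\le o(1)+e^{N^{1-\delta}}e^{-\varepsilon N}=o(1).$$
The same therefore holds under $\mathbb P'$, where halting also has probability $o(1)$. So the bound applies to the original learner. ∎

## 5. An optimal on-line dilution algorithm

We now prove Theorem 1(b). Fix a small $\eta>0$ and put $h^2=(1-3\eta)\ell$. In this section $z=s\xi$ is not normalized.

We condition on a typical teacher. It has $|B|^2=(1+o(1))N$ and $\max_i|B_i|\le\frac12\ln N$. On each of the finitely many blocks of coordinates used below, its empirical second and fourth moments are $1+o(1)$ and $3+o(1)$.

**Tests.** For orthogonal unit vectors $u,v$, say that the test $(u,v)$ *fires* if $-u\cdot z$ and $v\cdot z$ both lie in $[h,h+1]$. We also allow $u=0$, in which case only the second condition is imposed. Put
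$$r=\frac{B\cdot u}{|B|},\qquad\nu=\frac{B\cdot v}{|B|},\qquad\epsilon(u)=\frac{h\max(rh,\frac12)}{\sqrt N}.$$

**Lemma 7.** *If $0\le r\le\sqrt{2\eta}$ and $|\nu|\le N^{-1/2}\ln N$, the firing probability $p(\nu)$ satisfies*
$$p(\nu)\ge e^{-(1+2\eta+o(1))h^2},\qquad(\ln p)'(\nu)\ge(1-o(1))\sqrt N\,\epsilon(u).$$

*Proof.* For $u\ne0$,
$$p(\nu)=2\int_h^{h+1}\!\!\int_h^{h+1}g(t)g(t')\,H\Big(\frac{rt-\nu t'}{\sqrt{1-r^2-\nu^2}}\Big)dt\,dt' .$$
The first bound follows from the Gaussian tail. The argument of $H$ is at least $rh-o(1)$, and its derivative in $\nu$ is at most $-(1-o(1))h$. The second bound follows because $g(x)/H(x)\ge\max(x,\frac12)$ for $x\ge-0.1$. For $u=0$, omit the integral over $t$. ∎

To *measure* a coordinate $j$ with $u_j=0$, wait until $(u,e_j)$ or $(u,-e_j)$ fires. Set $y_j=+1$ or $-1$ accordingly. By Lemma 7,
$$\mathbb E[y_jB_j]\ge|B_j|\tanh\big((1-o(1))\,\epsilon(u)|B_j|\big).$$
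Suppose that a block $I$ of at least $N/\ln^2N$ coordinates is measured with the same $u$. Let $\alpha\le\epsilon(u)$, with $\alpha\to0$ and $\alpha$ at least of order $N^{-1/4}$. The outcomes are conditionally independent, so Hoeffding's inequality gives
$$\frac1{|I|}\sum_{j\in I}y_jB_j\ge(1-o(1))\,\alpha \tag{13}$$
with probability at least $1-1/N$.

**Memory.** Results are stored by a write-once code in the spirit of Rivest and Shamir [14]. A *register* is a row of couplings whose survivors form an interval. Its value $\pm1$ is the parity of the position of the leftmost survivor. Removing the leftmost survivor changes the value, and removing the rightmost one preserves it. Either value can thus be written with exactly one removal, as long as two survivors remain.

The total number of removed couplings tells the rule where it is in the schedule below. It therefore needs no clock.

Put $m=\lceil\eta N^2/h^4\rceil$, which is of order $N/\ln N$, and $q^2=1+\eta(1-\eta)$. Fix $k$ so large that
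$$\Omega=\sum_{j=1}^kq^{-2j}>1/\eta .$$
Reserve $\lceil\eta N\rceil$ pairs of couplings. Divide the others, up to $o(N)$ leftovers, into $(k+1)m$ registers of equal length. This length is of order $\ln N$. Each register stores a measurement of its own first coordinate. Arrange the registers in $k+1$ groups of $m$.

**Stage 1: amplification.** Epoch $i$ measures and rewrites group $i$ modulo $k+1$. Let $y^{(i)}$ be its vector of results, padded with zeros. The first $k$ epochs use $u=0$. Later epochs use
$$u=(m\Omega)^{-1/2}\sum_{j=1}^kq^{-j}y^{(i-j)} .$$
This unit vector can be read from the mask, and it vanishes on the current group. Its support is contained in the $k+1$ fixed blocks, so $r=o(1)$.

Put $\alpha_i=N^{-1/4}q^{i-k}$. The stage ends with the last epoch for which $\alpha_i\le1/\ln\ln N$. We claim that, with high probability, $B\cdot y^{(i)}\ge m\alpha_i$ in all these epochs.

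For $i\le k$ this follows from (13), because $h/(2\sqrt N)\gg N^{-1/4}$. If it holds in the preceding $k$ epochs, then $r\ge\sqrt{m\Omega}\,\alpha_i/|B|$. Hence
$$\epsilon(u)\ge(1-o(1))\sqrt{\eta\Omega}\;\alpha_i .$$
Since $\eta\Omega>1$, (13) completes the induction.

The number of removals in this stage is
$$(1+o(1))\,\frac{m\ln N}{4\ln q}=(\theta+O(\eta))N .$$
They are spread evenly over the registers. Since $\theta<1-c$, no register is exhausted when $\eta$ is small.

**Stage 2: a better direction.** Use the direction formed from the last $k$ epochs to measure the first coordinate of each reserved pair. Record each result by removing one member of the pair. Let $u$ now be the normalized vector of these results. By (13), its overlap $r$ is at least a constant times $1/\ln\ln N$. Its support gives $r^2\le2\eta$. Therefore $\epsilon(u)\to\infty$.

**Stage 3: selection.** Let $D$ be the set of couplings surviving in the registers. Then $|D|=dN$, where $d=1-\theta+O(\eta)>c$. Whenever the test $(u,-e_i)$ fires for exactly one surviving $i\in D$, remove that coupling. Stop when $\lceil cN\rceil$ members of $D$ remain. Then remove all couplings outside $D$, one at a time.

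Two given tests fire together with probability at most $2e^{-3h^2/2}$. Requiring uniqueness thus changes each firing probability only by a factor $1-o(1)$.

Each register contributes an interval to $D$, so there are only $e^{o(N)}$ possible sets $D$. By a union bound, the counts and sums of the $B_i$ above any fixed level take their Gaussian values up to $o(N)$, for all these sets simultaneously.

Put $\tau=H^{-1}(c/d)$. Throughout the selection, a positive fraction of the $N$ couplings are surviving members of $D$ with $B_i\le\tau+\eta$. By Lemma 7, each of them fires at least $e^{\eta\epsilon(u)/2}$ times as often as a coupling with $B_i>\tau+2\eta$. With high probability, only $o(N)$ couplings of the latter kind are removed.

The final mask therefore differs from $\{i\in D:B_i>\tau+2\eta\}$ in $O(\eta)N$ places. By the Cauchy–Schwarz inequality,
$$R\ge\frac{d\,g(\tau)}{\sqrt c}-O(\sqrt\eta)=\rho_\theta(c)-O(\sqrt\eta).$$

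Finally, there are at most $N$ removals. By Lemma 7, each has a mean waiting time of at most $e^{(1-\eta+o(1))\ell}$. The rule thus finishes before time $T$ with high probability. Taking $\eta$ small proves Theorem 1(b). ∎

## 6. Conclusion

We have found the optimal learning curve (1) of on-line dilution for a Gaussian teacher and Gaussian inputs. Below $\exp\sqrt{(N\ln N)/2}$ examples, on the logarithmic scale, nothing can be learned. Above it, a fraction $N\ln N/(2\ln^2T)$ of the couplings must be spent as memory, and the remaining ones can be selected optimally. The hidden counters of the Hebb-like rule of [1] thus reduce the number of examples from stretched exponential to linear.

The lower bound counts only updates. It therefore also applies to synapses with hidden states, and to rules that regrow connections a bounded number of times. We have not treated binary teachers, or rules that remove more than $\sqrt N/\ln N$ couplings on a single example. The optimal algorithm relies on very confident mistakes, so it would also be interesting to find the threshold when a fixed fraction of the outputs is flipped at random.

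## References

[1] B. López and W. Kinzel, Learning by dilution in a neural network, arXiv:cond-mat/9611130.

[2] V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi and M. Rastegari, What's hidden in a randomly weighted neural network?, CVPR 2020.

[3] E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir, Proving the lottery ticket hypothesis: pruning is all you need, ICML 2020.

[4] W. Kinzel and R. Urbanczik, On-line learning in a discrete state space, arXiv:cond-mat/9705257.

[5] Y. Dagan, G. Kur and O. Shamir, Space lower bounds for linear prediction in the streaming model, arXiv:1902.03498.

[6] G. Brown, M. Bun and A. Smith, Strong memory lower bounds for learning natural models, arXiv:2206.04743.

[7] R. Jayaram, D. Woodruff and S. Zhou, Streaming algorithms with few state changes, PODS 2024.

[8] L. P. Barnes, Y. Han and A. Özgür, Lower bounds for learning distributions under communication constraints via Fisher information, arXiv:1902.02890.

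[9] O. Kinouchi and N. Caticha, Optimal generalization in perceptrons, J. Phys. A 25 (1992) 6243.

[10] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[11] R. Eldan, J. Lehec and Y. Shenfeld, Stability of the logarithmic Sobolev inequality via the Föllmer process, Ann. Inst. H. Poincaré Probab. Statist. 56 (2020).

[12] B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, STOC 2011.

[13] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, Springer, chapter V.

[14] R. Rivest and A. Shamir, How to reuse a "write-once" memory, Information and Control 55 (1982) 1.
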